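# Amplified Trust Feedback: An Exponential Speedup for FedACT with a Slack Trust Budget on Badly Scaled Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACT (Li et al., 2026) enlarges the best-aligned coordinates of a federated Adam update and shrinks the others. Its convergence theory treats this modulation as an error term, so it cannot show an advantage over dense updates. We show that the advantage can be exponential.

We analyze the algorithm with both Adam moments, full participation and no weight decay. We set the correction weight $\rho$ slightly above the trust ratio $\tau=1/2$, and append idle parameters so that every positively scored coordinate is amplified. With a small learning rate and small relative heterogeneity, FedACT then converges linearly on smooth strongly convex problems, up to a floor caused by additive heterogeneity and gradient error. The round count is polynomial in the condition number left after an unknown diagonal rescaling, polylogarithmic in the spread of that rescaling, and independent of the dimension.

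On a two-client quadratic with condition number $\kappa$, this configuration permanently halves the error in $O(\log^2\kappa)$ rounds. With a fixed number of local steps and any constant learning rate, dense updating needs $\widetilde\Omega(\kappa^{1/4})$ rounds. So does FedACT with $\tau=1/2$ if either $\rho\le\tau$ or the idle parameters are removed. Every configuration with $\tau\ge1/2$ needs $\Omega(\log\kappa)$ rounds.

## 1 Introduction

Federated adaptive optimizers often mix each client's Adam direction with the previous global update, using a weight $\rho$. FedACT [1] adds a selection step. It scores each coordinate by the product of this mixed direction and the current gradient. The top fraction $\tau$ of the coordinates is multiplied by $1/\tau$, and the rest by $\tau$. Li et al. report clear empirical gains over the dense update, in which all multipliers equal one.

Their theory does not account for a gain. It requires $\rho<\tau$, charges the modulation as a bias, and recovers the rate of distributed SGD by sending $\tau\to1$ and $\rho\to0$. This leaves a basic question open: ***how many communication rounds can coordinate trust provably save?***

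We answer it for badly scaled problems, using a feature of FedACT that the existing analysis only bounds. The server feeds back the *modulated* update, so the multiplier acts again in every round. If $\rho>\tau$, a trusted coordinate accelerates geometrically until its gradient changes sign. We call this ***amplified trust feedback***. The difficulty is to control it when coordinates interact and clients select different coordinates at different local iterates.

Our contributions, all for full participation and zero weight decay, are the following.

- **A convergence theorem for $\rho>\tau$.** With a slack trust budget, a small learning rate and small relative heterogeneity, FedACT converges linearly to an explicit floor on smooth strongly convex problems. Bad coordinate scaling costs only a squared logarithm (Theorem 1). The proof covers local steps and the actual Adam moments.
- **An exponential separation.** On one three-dimensional quadratic, this gives $O(\log^2\kappa)$ rounds. At constant learning rates, dense updating needs polynomially many, as does every setting with $\rho\le\tau$ and $\tau\ge1/2$. No rule with multipliers in $[1/2,2]$ beats $\Omega(\log\kappa)$ (Theorem 2).
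- **A lower bound for a binding budget.** On the same problem, the top-half rule without idle parameters needs polynomially many rounds for every $\rho$ (Theorem 3).

## 2 Related Work

**Global Correction in Federated Optimization.** Reusing the last global update in local steps appears in FedCM [2]. Cheng et al. [3] show that it removes the need for bounded heterogeneity. These methods use dense updates and a momentum coefficient below one. Corollary 1 uses a standard drift correction in the style of SCAFFOLD and FedLin [4, 5].

**Updates Based on Sign Agreement.** Cautious optimizers [6] select coordinates by the sign of the alignment score. MGUP [7] selects them by rank and supplies the multipliers used by FedACT. Growing a coordinate's step while signs agree, and shrinking it otherwise, is the idea of delta-bar-delta and Rprop [8, 9]. Cutting momentum when it opposes the gradient is the idea of adaptive restart [10]. We observe that the FedACT feedback loop implements these ideas when $\rho>\tau$, and we prove a rate for that loop.

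**Adaptation to Unknown Coordinate Scales.** Let $\kappa_*$ be the condition number after diagonal rescaling. Multidimensional backtracking [11] contracts by $1-1/(\sqrt{2d}\,\kappa_*)$ per accepted step, with a bound on rejected steps that is linear in $d$ up to logarithms. Online scaling [12] attains the optimally preconditioned gradient-descent rate asymptotically. Tyurin et al. [13] report an accelerated leading term, using exact function values and the known optimal value. For linear systems, Jambulapati et al. [14] compute a near-optimal scaling by randomized methods.

These centralized methods have better exponents in $\kappa_*$ than ours. Theorem 1 has no dependence on $d$, uses no function values, and allows heterogeneous clients with local steps and inexact gradients. We know of no earlier exponential separation between trust-modulated and dense federated updates.

## 3 Motivation: From Step Allocation to Feedback Gain

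The following observations are informal and are not used in the proofs.

**Observation 1: The multiplier compounds.** If all clients trust coordinate $j$, the global correction obeys
$$\Delta_j^{r+1}=(\rho/\tau)\,\Delta_j^r+\text{a gradient term}.$$
For $\rho/\tau=1+\theta$, a step that is too small by a factor $P$ reaches the right size in about $\theta^{-1}\log P$ rounds. The gradient term only has to start the motion.

**Observation 2: The brake does not need to know the scale.** After a coordinate passes its minimum, its score turns negative. At $\tau=1/2$ its gain then drops to about $1/4$. Its last step was about a $\theta$ fraction of the distance travelled, so the overshoot is small.

**Observation 3: Heterogeneity can occupy the budget.** If clients disagree about a coordinate, their gradients on it stay nonzero at the global optimum. Its scores can remain positive forever and outrank a flat coordinate that still has far to go.

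## 4 Methodology: FedACT with Amplified Feedback

### 4.1 The Algorithm

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. We use Algorithm 1 of [1] with full participation and no weight decay, reading its time counter as the number of local steps. All vector operations are coordinate-wise.

Start from $x^0$ with $\Delta^0=\bar v^0=0$. In round $r\ge0$, client $i$ sets $x_i^{r,0}=x^r$, $m=0$ and $v=\bar v^r$. For $k=1,\dots,K$, it obtains an estimate $g$ of $\nabla f_i(x_i^{r,k-1})$ and computes
$$
\begin{aligned}
m&\leftarrow\beta_1m+(1-\beta_1)g, & \hat m&=m/(1-\beta_1^k),\\
v&\leftarrow\beta_2v+(1-\beta_2)g\odot g, & \hat v&=v/(1-\beta_2^{rK+k}),\\
u&=(1-\rho)\frac{\hat m}{\sqrt{\hat v}+\epsilon}+\rho\Delta^r, & s&=u\odot g,\\
x_i^{r,k}&=x_i^{r,k-1}-\eta\,\phi(s)\odot u.
\end{aligned}
$$
The server averages the final iterates and second moments to obtain $x^{r+1}$ and $\bar v^{r+1}$. It then sets $\Delta^{r+1}=(x^r-x^{r+1})/(\eta K)$. Throughout, $\beta_1,\beta_2,\rho\in[0,1)$ and $\eta,\epsilon>0$.

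FedACT takes $\phi_j=1/\tau$ on the $\lfloor\tau d\rfloor$ largest scores and $\phi_j=\tau$ elsewhere, with a fixed rule for ties. The *dense* method takes $\phi\equiv1$.

### 4.2 Slack Trust Budget

Let $\tau=1/2$. We call the budget *slack* if, at every step,
$$
s_j>0\ \Rightarrow\ \phi_j=2,\qquad s_j<0\ \Rightarrow\ \phi_j=\tfrac12. \tag{1}
$$

This can be arranged without changing the algorithm. Append $d$ idle parameters whose gradients, and hence scores, are always zero. We call this *padding*. There are now $d$ top positions. A positive score is matched or exceeded by at most $d-1$ others, so it is selected. A negative score is exceeded by the $d$ idle scores, so it is not. Thus (1) holds. One can also apply (1) directly, without storing the idle parameters.

## 5 Convergence Analysis

Let $D\succ0$ be diagonal, with extreme entries $D_{\min}$ and $D_{\max}$. Write $\|x\|_D=\|D^{1/2}x\|$ and $\|g\|_*=\|D^{-1/2}g\|$. The algorithm is not given $D$.

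**Assumption 1 (Rescaled geometry).** Each $f_i$ satisfies $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le\|x-x'\|_D$, and $f$ is $1/\kappa_*$-strongly convex in $\|\cdot\|_D$.

**Assumption 2 (Heterogeneity and gradient error).** For all $x$,
$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|_*^2\le\chi^2\|\nabla f(x)\|_*^2+\zeta^2 .$$
Every gradient estimate has error at most $\sigma$ in $\|\cdot\|_*$. The errors may be adversarial.

Put $f^\star=\min f$, $\Delta_f=f(x^0)-f^\star$ and $\xi^2=\zeta^2+\sigma^2$. We measure the error throughout a round by
$$\mathcal F_r=\max_{0\le k\le K}\frac1N\sum_i f(x_i^{r,k})-f^\star\ \ge\ f(x^r)-f^\star .$$
Define
$$
h_+=\frac{\eta KD_{\max}}{\epsilon},\qquad
h_-=\frac{\eta KD_{\min}}{\epsilon+\sqrt{D_{\max}(\Delta_f+\xi^2)}},\qquad
\Lambda=\ln\Big(e+\frac1{h_-}\Big).
$$
Let $B=1$ if $K=1$, and $B=\kappa_*$ otherwise.

**Theorem 1 (Convergence with amplified feedback).** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold. Run FedACT with $\tau=1/2$, a slack budget, $\beta_1\le0.9$, $\beta_2^K\ge1/2$ and $\rho=(1+\theta)/2$. Suppose that*
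$$
0<\theta\le\frac{c}{B\kappa_*},\qquad \chi^2+h_+\le\frac{c\,\theta^2}{\Lambda^2}. \tag{2}
$$
*Then, for every $r\ge0$,*
$$
\mathcal F_r\le C\exp\Big(-\frac{\theta r}{C\kappa_*\Lambda^2}\Big)\Delta_f+\frac{C\kappa_*\Lambda^2}{\theta^2}(\zeta^2+\sigma^2). \tag{3}
$$

The proof is in Appendix A. The conditions on $\beta_1,\beta_2$ and $K$ hold in the FedACT experiments of [1].

To read the bound, note that
$$P=\frac{h_+}{h_-}=\frac{D_{\max}}{D_{\min}}\Big(1+\frac{\sqrt{D_{\max}(\Delta_f+\xi^2)}}{\epsilon}\Big)$$
does not depend on $\eta$. Choose $\eta$ so that $h_+$ is a small absolute multiple of $\theta^3/P$. Then $h_+\le c\theta^2/(2\Lambda^2)$ and $\Lambda=O(\log(P/\theta))$.

With the largest permitted $\theta$, the first term of (3) falls below $2^{-n}\Delta_f$ in $O(n\kappa_*^2\Lambda^2)$ rounds if $K=1$. For general $K$, it takes $O(n\kappa_*^3\Lambda^2)$ rounds. The spread of the coordinate scales and Adam's $\epsilon$ enter only through $\Lambda$.

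**Corollary 1 (Arbitrary heterogeneity with drift correction).** *Suppose that clients use the exact corrected gradients*
$$g=\nabla f_i(x_i^{r,k-1})-\nabla f_i(x^r)+\nabla f(x^r),$$
*at the cost of one more exchange per round. Then Theorem 1 holds with $\chi=\zeta=\sigma=0$ and without Assumption 2.*

## 6 Lower Bounds and Separation

### 6.1 The Instance

For $\kappa\ge1$ and $0<\delta\le1$, take two clients with exact gradients and
$$
f_\pm(x)=\tfrac12(x_1\pm\delta)^2+\tfrac12(\kappa^{-1/4}x_2\pm\delta)^2+\tfrac12\kappa^{-1}x_3^2,\qquad x^0=(0,0,\sqrt\kappa). \tag{4}
$$
The condition number is $\kappa$, and $\Delta_f=1/2$. The assumptions hold with $D=\operatorname{diag}(1,\kappa^{-1/2},\kappa^{-1})$, $\kappa_*=1$, $\chi=\sigma=0$ and $\zeta^2=2\delta^2$.

We consider two ways in which a run can *halve the error by round $R$*.

- **(a)** The learning rate is constant, and $\mathcal F_r\le1/4$ for all $r\ge R$. In this case put $M=1$.
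- **(b)** The learning rate $\eta_r$ varies arbitrarily between rounds, $\mathcal F_R\le1/4$, and $\mathcal F_r\le M$ for all $r<R$, where $M\ge1$.

In either case define
$$X=\frac{\delta\sqrt\kappa}{200KM}.$$

### 6.2 Results

**Theorem 2 (The feedback gain limits the speed).** *Let $\phi$ be any deterministic function of the score vector with entries in $[1/2,\alpha]$, where $\alpha\le2$. Padding is allowed. Put $\lambda=\rho\alpha$. If the run on (4) halves the error by round $R$, then*
$$\sum_{r=0}^{R-1}\sum_{l=0}^{r}\lambda^l\ \ge\ X .$$
*In particular, $R\ge\log_2X-1$ always, and*
$$
R\ge(1-\lambda)X\ \text{ if }\lambda<1,\qquad
R\ge\sqrt X\ \text{ if }\lambda\le1,\qquad
R\ge\frac{\ln(\theta^2X)}{\theta}-1\ \text{ if }\lambda=1+\theta>1 .
$$

The dense method has $\lambda=\rho$. FedACT with $\tau\ge1/2$ has $\lambda=\rho/\tau$.

**Theorem 3 (A binding budget removes the speedup).** *Run FedACT with $\tau=1/2$ on (4), without padding and with any $\rho$. If the run halves the error by round $R$ and $\delta^2\kappa^{1/4}\ge100KM$, then $R\ge X/2$.*

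Both theorems hold for all values of $\beta_1,\beta_2$ and $\epsilon$. The proofs are in Appendix B.

**Corollary 2 (Exponential separation).** *Fix $K$, take $\delta=(\ln\kappa)^{-2}$, and let $\kappa\to\infty$. The number of rounds needed to halve the error on (4), in sense (a), satisfies the following bounds. The notation $\widetilde\Omega$ hides powers of $\log\kappa$.*

| Method | Correction weight | Rounds |
|---|---|---|
| Dense | fixed $\rho<1$ | $\widetilde\Omega(\kappa^{1/2})$ |
| Dense | any $\rho$ | $\widetilde\Omega(\kappa^{1/4})$ |
| FedACT, $\tau\ge1/2$, padded or not | $\rho\le\tau$ | $\widetilde\Omega(\kappa^{1/4})$ |
| FedACT, $\tau=1/2$, not padded | any $\rho$ | $\widetilde\Omega(\kappa^{1/2})$ |
| **FedACT, $\tau=1/2$, padded, tuned as in Section 5** | $\rho=(1+c)/2$ | $O(\log^2\kappa)$ |
| Any rule covered by Theorem 2 | any $\rho$ | $\Omega(\log\kappa)$ |

*The same bounds hold in sense (b), with $M$ a sufficiently large constant.*

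*Proof.* The lower bounds follow from $X=\widetilde\Omega(\sqrt\kappa)$. For the upper bound, fix $\epsilon$ and admissible $\beta_1,\beta_2$. Take $\theta=c$ and choose $\eta$ as in Section 5, so that $\Lambda=O(\log\kappa)$. The floor in (3) is $O(\delta^2\log^2\kappa)=o(1)$. The first term is always $O(1)$, and it stays below $1/8$ after $O(\log^2\kappa)$ rounds. ∎

## 7 Conclusion

Coordinate trust can reduce a polynomial number of communication rounds to a polylogarithmic number. On our instance, at $\tau=1/2$, this takes both a feedback gain $\rho/\tau$ above one and enough budget to amplify the flat coordinate. Removing either one restores polynomial complexity. A logarithmic number of rounds remains necessary.

## Appendix A: Convergence Analysis

The proof has two main parts. A Lyapunov function decreases whenever the global gradient changes (Lemma 3). Geometric growth forces a large gradient to change within a short window (Lemma 5).

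### A.1 Conventions

The letter $C$ denotes absolute constants that may change between lines and do not depend on $c$. We choose $c$ last, small enough for each absorption below. Put
$$\lambda=1+\theta,\qquad \omega=\chi^2+h_+,\qquad W=\lceil10\Lambda/\theta\rceil .$$
By (2),
$$
\theta\le\tfrac1{10},\qquad e^{-\Lambda}\le h_-\le h_+\le\theta^2,\qquad \kappa_*\le\theta^{-1}\le W,\qquad \omega\le121c/W^2. \tag{5}
$$

Change variables to $y=D^{1/2}x$. Multiply gradients and first moments by $D^{-1/2}$, and second moments by $D^{-1}$, keeping their names. All norms are now Euclidean. Each $f_i$ is 1-smooth and $f$ is $1/\kappa_*$-strongly convex. Hence
$$
\|\nabla f(y)\|^2\le2(f(y)-f^\star)\le\kappa_*\|\nabla f(y)\|^2,\qquad
f(y')-f^\star\le2(f(y)-f^\star)+\|y'-y\|^2. \tag{6}
$$

Write $y_r$ for the server iterate, with $y_{-1}=y_0$, and define
$$
G_r=\nabla f(y_r),\qquad w_r=y_{r-1}-y_r,\qquad Q_r=\langle G_{r-1}-G_r,w_r\rangle,\qquad E_r=\xi^2+\omega\|G_r\|^2 .
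$$
Strong convexity and co-coercivity give
$$
\|w_r\|^2\le\kappa_*Q_r,\qquad \|G_r-G_{r-1}\|^2\le Q_r. \tag{7}
$$

A *sample* of round $r$ is a pair $(i,k)$, and $\operatorname{avg}_r$ is the mean over these $NK$ pairs. In the new variables, a local step subtracts
$$
\frac1K\,\psi\odot(w_r+h\odot\hat m),\qquad
\psi=\rho\phi\in[\lambda/4,\lambda]^d,\qquad
h_j=\frac{1-\rho}{\rho}\,\frac{\eta KD_j}{\sqrt{D_j\hat v_j}+\epsilon}. \tag{8}
$$
Here $(1-\rho)/\rho\in[1/2,1]$, so $h_j\le h_+$. The score $s_j$ has the sign of $(w_{r,j}+h_j\hat m_j)g_j$. Finally, define the deviation vector $z_r\ge0$ by
$$z_{r,j}^2=\operatorname{avg}_r\big[(g_j-G_{r,j})^2+(\hat m_j-G_{r,j})^2\big].$$

### A.2 Consequences of the Algorithm

Call a coordinate *opposed* in round $r$ if it belongs to
$$O_r=\{j:\ G_{r,j}w_{r,j}<0,\ |G_{r,j}|>2z_{r,j}\}.$$

**Lemma 1 (Round recursion).** *We have*
$$w_{r+1}=(\lambda-b_r)\odot w_r+a_r,\qquad a_r=\operatorname{avg}_r[\psi'\odot h\odot\hat m],$$
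*where $b_r\in[0,1]^d$ and each $\psi'$ lies in $[\lambda/4,\lambda]^d$. Moreover:*

1. *If $j\in O_r$, then $\lambda-b_{r,j}\le1/2$, and hence $b_{r,j}\ge1/2$.*
2. *If $G_{r,j}w_{r,j}>0$, then $\lambda-b_{r,j}\ge\lambda(1-z_{r,j}^2/G_{r,j}^2)$.*

*Proof.* Fix a sample and a coordinate, and drop their indices. Let $\tilde\psi$ equal $\lambda$ if $wg>0$, $\lambda/4$ if $wg<0$, and $\psi$ if $wg=0$. We claim that
$$\psi\,(w+h\hat m)=\tilde\psi w+\psi'h\hat m\quad\text{for some }\psi'\in[\lambda/4,\lambda].$$
If $\tilde\psi=\psi$, take $\psi'=\psi$. Otherwise $wg\ne0$, and by (1) the number $w+h\hat m$ does not have the strict sign of $w$. Thus $w=-th\hat m$ for some $t\in(0,1]$, and $\psi'=(1-t)\psi+t\tilde\psi$ works.

Averaging gives the recursion, with $b_r=\lambda-\operatorname{avg}_r\tilde\psi\in[0,3\lambda/4]^d$.

By Chebyshev's inequality, $g$ has the strict sign of $G$ on all but a fraction $z^2/G^2$ of the samples. This proves the second claim. For $j\in O_r$ it gives
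$$\lambda-b\le\tfrac14\lambda+\tfrac34\cdot\tfrac\lambda4\le\tfrac12 . \qquad ∎$$

**Lemma 2 (Local drift and deviations).** *For every $r$ and $0\le k\le K$,*
$$\frac1N\sum_i\|y_i^{r,k}-y_r\|^2\le C(\|w_r\|^2+E_r), \tag{9}$$
$$\|z_r\|^2\le C(\mathbf 1_{K>1}\|w_r\|^2+E_r)\le CB(Q_r+E_r), \tag{10}$$
$$\|G_r\|\|a_r\|+\theta^{-2}\|a_r\|^2\le C(E_r+\theta Q_r). \tag{11}$$

*Proof.* By (8) and Jensen's inequality,
$$
\frac1N\sum_i\|y_i^{r,k}-y_r\|^2\le8\|w_r\|^2+16h_+^2(\|G_r\|^2+\|z_r\|^2). \tag{12}
$$

At local step $k$, the vector $\hat m$ is a convex combination of that client's gradients from the current round. The weight of step $l$ is at most $\beta_1^{k-l}$. For fixed $l$, these weights sum over $k$ to at most $10$. Jensen's inequality and the assumptions therefore give
$$
\|z_r\|^2\le11\operatorname{avg}_r\|g-G_r\|^2
\le33\big(\xi^2+\chi^2\|G_r\|^2+\operatorname{avg}_r\|y_i^{r,k-1}-y_r\|^2\big). \tag{13}
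$$
The last term vanishes if $K=1$. Otherwise, insert (12) and absorb $Ch_+^2\|z_r\|^2$ into the left side. Together with (7), this proves (10). Then (12) gives (9).

Finally, $\|a_r\|\le2h_+(\|G_r\|+\|z_r\|)$. Since $h_+\le\theta^2$, the left side of (11) is at most
$$Ch_+(\|G_r\|^2+\|z_r\|^2)\le C(E_r+h_+\kappa_*Q_r).$$
Now use $h_+\kappa_*\le\theta$. ∎

### A.3 A Lyapunov Function

**Lemma 3 (Descent).** *There are numbers $\mathcal L_r\ge0$, with $\mathcal L_0\le C(\theta\Delta_f+\xi^2)$, such that*
$$\mathcal L_{r+1}\le\mathcal L_r-\tfrac13Q_{r+1}+CE_r, \tag{14}$$
$$\mathcal F_r+\|G_r\|^2+\operatorname{avg}_r\|g\|^2\le C\mathcal L_r/\theta, \tag{15}$$
$$\mathcal L_r\le C\big(\theta\kappa_*\|G_r\|^2+Q_r/\theta+\xi^2\big). \tag{16}$$

*Proof.* Define the alignment, the opposed mass and the braking term by
$$
S_r=\langle G_r,w_r\rangle,\qquad Y_r=\sum_{j\in O_r}|G_{r,j}w_{r,j}|,\qquad T_r=\sum_jb_{r,j}w_{r,j}^2 .
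$$

*Step length.* On each coordinate, Young's inequality gives
$$((\lambda-b)w+a)^2\le\lambda(\lambda-b)^2w^2+(1+\theta^{-1})a^2 .$$
Also $\lambda(\lambda-b)^2\le\lambda^3-b\le1+4\theta-b$. Hence
$$
\|w_{r+1}\|^2\le\|w_r\|^2-T_r+4\theta\kappa_*Q_r+2\theta^{-1}\|a_r\|^2. \tag{17}
$$

*Alignment.* We have $S_{r+1}=\langle G_r,w_{r+1}\rangle-Q_{r+1}$. For $j\notin O_r$, we have $-G_{r,j}w_{r,j}\le2z_{r,j}|w_{r,j}|$. Lemma 1, the bound $b_{r,j}\le1$ and Cauchy–Schwarz now give
$$
S_{r+1}\le\lambda S_r-Q_{r+1}+Y_r+2\sqrt{T_r}\,\|z_r\|+\|G_r\|\|a_r\|. \tag{18}
$$

*Opposed mass.* For $j\in O_{r+1}$, write
$$|G_{r+1,j}w_{r+1,j}|=(G_{r,j}-G_{r+1,j})w_{r+1,j}-G_{r,j}w_{r+1,j}.$$
We bound $-G_{r,j}w_{r+1,j}$ in three cases.

- If $j\in O_r$, it is at most $\frac12|G_{r,j}w_{r,j}|+|G_{r,j}a_{r,j}|$, by Lemma 1.
- If $G_{r,j}w_{r,j}\ge0$, it is at most $|G_{r,j}a_{r,j}|$.
- Otherwise $|G_{r,j}|\le2z_{r,j}$, and it is at most $2z_{r,j}|w_{r+1,j}|$.

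Lemma 1 also gives $\sum_{j\in O_{r+1}}w_{r+1,j}^2\le2T_{r+1}$. Summing and using (7),
$$
Y_{r+1}\le\tfrac12Y_r+\sqrt{2T_{r+1}}\big(\sqrt{Q_{r+1}}+2\|z_r\|\big)+\|G_r\|\|a_r\|. \tag{19}
$$

*Combination.* Let $U_r=S_r+2Y_r$, and add twice (19) to (18). By Young's inequality and (10),
$$2\sqrt{2T_{r+1}Q_{r+1}}\le\tfrac14Q_{r+1}+8T_{r+1},$$
$$\big(2\sqrt{T_r}+4\sqrt{2T_{r+1}}\big)\|z_r\|\le\tfrac1{16}(Q_r+E_r)+CB(T_r+T_{r+1}).$$
Together with (11), these show that, for a sufficiently large absolute constant $A$,
$$
U_{r+1}\le U_r+\theta S_r-\tfrac34Q_{r+1}+\tfrac18Q_r+AB(T_r+T_{r+1})+CE_r. \tag{20}
$$
The definition of $O_r$ and (10) give $U_r\ge-2\|z_r\|\|w_r\|\ge-C(\|w_r\|^2+E_r)$. Enlarge $A$ so that
$$U_r\ge-(A-1)(\|w_r\|^2+E_r). \tag{21}$$

Now define
$$
\mathcal L_r=\theta\big(f(y_{r-1})-f^\star\big)+U_r+AB\big(2\|w_r\|^2-T_r\big)+\tfrac14Q_r+AE_r .
$$
Convexity gives $f(y_r)-f(y_{r-1})\le-S_r$. Add $\theta$ times this inequality and $2AB$ times (17) to (20). The terms $\theta S_r$ cancel, as do the braking terms. What remains is
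$$
\mathcal L_{r+1}-\mathcal L_r\le-\tfrac12Q_{r+1}-\tfrac18Q_r+8AB\theta\kappa_*Q_r+4AB\theta^{-1}\|a_r\|^2+CE_r+AE_{r+1}.
$$
We have $B\theta\kappa_*\le c$ and $B\theta^{-1}\le\theta^{-2}$. By (11), the total coefficient of $Q_r$ is therefore nonpositive for small $c$. Also $E_{r+1}\le2E_r+2\omega Q_{r+1}$ by (7). This proves (14).

Since $T_r\le\|w_r\|^2$, inequality (21) gives
$$\mathcal L_r\ge\theta\big(f(y_{r-1})-f^\star\big)+\|w_r\|^2+E_r .$$
Together with (6), (9) and (10), this proves (15).

For (16), use the four bounds
$$
\begin{aligned}
f(y_{r-1})-f^\star&\le\kappa_*(\|G_r\|^2+Q_r), & B\|w_r\|^2&\le Q_r/\theta,\\
U_r\le3\|G_r\|\|w_r\|&\le3(\theta\kappa_*\|G_r\|^2+Q_r/\theta), & E_r&\le\xi^2+\theta\|G_r\|^2 .
\end{aligned}
$$
Finally, $\mathcal L_0=\theta\Delta_f+AE_0\le C(\theta\Delta_f+\xi^2)$. ∎

By (14), (15) and (5), we have $\mathcal L_{r+1}\le(1+1/W)\mathcal L_r+C\xi^2$. Therefore
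$$
\mathcal L_{r'}\le3\mathcal L_r+CW\xi^2\qquad\text{for } r\le r'\le r+W. \tag{22}
$$

### A.4 Descent Lower Bound

For $r\ge1$, put
$$
\nu_{r,j}=\frac{\bar v^r_j}{1-\beta_2^{rK}},\qquad \bar h_{r,j}=\frac{\eta KD_j}{\sqrt{D_j\nu_{r,j}}+\epsilon}.
$$
Since $\beta_2^K\ge1/2$, we have $K(1-\beta_2)\le2(1-\beta_2^K)$. Thus
$$\bar v_j^{r+1}\le\beta_2^K\bar v_j^r+2(1-\beta_2^K)\operatorname{avg}_r[g_j^2],$$
and induction gives
$$
\nu_{r,j}\le2\max_{r'<r}\operatorname{avg}_{r'}[g_j^2]. \tag{23}
$$

**Lemma 4 (A steady gradient starts the motion).** *Fix $j$, $r\ge1$ and $\Gamma>0$. Suppose that $G_{r',j}\in[\Gamma/2,3\Gamma/2]$ and $z_{r',j}\le\Gamma/2000$ for $r'\in\{r-1,r\}$. Then $a_{r,j}\ge\bar h_{r,j}\Gamma/400$.*

*Proof.* Drop the index $j$. In both rounds, the average of $g^2$ lies in $[\Gamma^2/16,4\Gamma^2]$. Round $r-1$ therefore gives
$$\bar v^r\ge K(1-\beta_2)\Gamma^2/32 .$$
In round $r$, every sample has $v\ge\bar v^r/2$, and
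$$\operatorname{avg}_r v\le\bar v^r+4K(1-\beta_2)\Gamma^2\le129\,\bar v^r .$$
The bias factor $1-\beta_2^{rK+k}$ lies between $1-\beta_2^{rK}$ and twice that number. So every sample has $\hat v\ge\nu_r/4$, and $\operatorname{avg}_r\hat v\le129\nu_r$.

The first bound gives $h\le2\bar h_r$ for every sample. Since $h$ is a convex decreasing function of $\hat v$, the second gives $\operatorname{avg}_r h\ge\bar h_r/24$. Hence
$$
a_r=G_r\operatorname{avg}_r[\psi'h]+\operatorname{avg}_r[\psi'h(\hat m-G_r)]
\ge\bar h_r\Big(\frac{\Gamma}{192}-4z_r\Big)\ge\frac{\bar h_r\Gamma}{400}. \qquad ∎
$$

**Lemma 5 (A large gradient must change).** *Fix $t\ge0$ and let $\mathcal Q=\sum_{r=t+1}^{t+W}Q_r$. Suppose that*
$$
\bar h_{r,j}\ge400e^{-2\Lambda}\quad\text{for all } j \text{ and all } t<r\le t+W. \tag{24}
$$
*Then $\max_{t\le r\le t+W}\|G_r\|^2\le CW(\mathcal Q+\xi^2)$.*

*Proof.* All sums over $r$ run from $t+1$ to $t+W$. We claim that every coordinate satisfies
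$$
G_{t,j}^2\le4W\sum_r(G_{r,j}-G_{r-1,j})^2+2000^2\sum_rz_{r,j}^2+\sum_rw_{r,j}^2. \tag{25}
$$
Suppose that this fails for some $j$, and drop that index. By symmetry of the argument, assume $\Gamma=G_t>0$. For $t<r\le t+W$, we then have
$$G_r\in[\Gamma/2,3\Gamma/2],\qquad z_r\le\Gamma/2000,\qquad |w_r|<\Gamma .$$
Lemma 4 and (24) give $a_r\ge\Gamma e^{-2\Lambda}$ for $t+2\le r\le t+W$.

In this range, a negative $w_r$ is opposed, so $w_{r+1}\ge w_r/2+\Gamma e^{-2\Lambda}$. A nonnegative $w_r$ gives $w_{r+1}\ge\Gamma e^{-2\Lambda}$. Starting from $w_{t+2}>-\Gamma$, we therefore reach an index
$$r_1\le t+4+\lceil2\Lambda/\ln2\rceil\le t+10\Lambda$$
with $w_{r_1}\ge\Gamma e^{-2\Lambda}$.

From then on, Lemma 1 gives $w_{r+1}\ge\lambda(1-4z_r^2/\Gamma^2)w_r$. The quantities $4z_r^2/\Gamma^2$ sum to less than $1/2$. At least $W-10\Lambda\ge9\Lambda/\theta$ steps remain, and $\ln\lambda\ge\theta/2$. Thus
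$$w_{t+W}\ge\tfrac12e^{9\Lambda/2}e^{-2\Lambda}\Gamma>\Gamma .$$
This contradiction proves (25).

Sum (25) over $j$, and use (7), (10) and $\kappa_*\le W$. With $J=\max_{t\le r\le t+W}\|G_r\|^2$, we obtain
$$\|G_t\|^2\le CW(\mathcal Q+\xi^2+\omega J).$$
Also $J\le2\|G_t\|^2+2W\mathcal Q$ by (7). By (5), the term $CW\omega J$ can be absorbed. ∎

### A.5 Convergence Rate

*Proof of Theorem 1.* First consider a window in which (24) holds. Lemma 5 and (5) give
$$\sum_{r=t}^{t+W-1}E_r\le W\xi^2+C\omega W^2(\mathcal Q+\xi^2)\le2W\xi^2+Cc\,\mathcal Q .$$
Summing (14), we obtain, for small $c$,
$$
\mathcal L_{t+W}\le\mathcal L_t-\tfrac14\mathcal Q+CW\xi^2. \tag{26}
$$

Choose $r\in(t,t+W]$ with $Q_r\le\mathcal Q/W$. By (22), (16) and Lemma 5,
$$
\mathcal L_{t+W}\le3\mathcal L_r+CW\xi^2\le C(\kappa_*\Lambda\,\mathcal Q+W\xi^2). \tag{27}
$$
Eliminating $\mathcal Q$ between (26) and (27) yields
$$
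\Big(1+\frac1{C\kappa_*\Lambda}\Big)\mathcal L_{t+W}\le\mathcal L_t+CW\xi^2. \tag{28}
$$

It remains to verify (24), which we do by induction over the windows $t=0,W,2W,\dots$. Suppose that it holds in the first $n\ge0$ windows. Iterating (28) and applying (22) gives, for all $r\le(n+1)W$,
$$
\frac{\mathcal L_r}{\theta}\le C\exp\Big(-\frac{\theta r}{C\kappa_*\Lambda^2}\Big)\Delta_f+\frac{C\kappa_*\Lambda^2}{\theta^2}\xi^2. \tag{29}
$$
The constants do not depend on $n$. By (15) and (23), in the same range,
$$\nu_{r,j}\le C\kappa_*\Lambda^2\theta^{-2}(\Delta_f+\xi^2).$$
Using (2) and (5), we conclude that
$$
\bar h_{r,j}\ge\frac{h_-\theta}{C\sqrt{\kappa_*}\,\Lambda}\ge\frac{h_-\theta^2}{C\Lambda^2}\ge\frac{h_-h_+}{Cc}\ge400e^{-2\Lambda}.
$$
So (24) holds in the next window. Thus (29) holds for every $r$, and (15) gives (3). ∎

*Proof of Corollary 1.* Assumption 2 was used only in (13). The corrected gradients satisfy $\|g-G_r\|\le\|y_i^{r,k-1}-y_r\|$. Hence (13) holds with $\chi=\xi=0$. ∎

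## Appendix B: Proofs of the Lower Bounds

### B.1 Symmetry and the Learning Rate

On (4), the two clients are mirror images in coordinates 1 and 2. Reflecting both $u$ and $g$ preserves the scores, so the clients choose the same multipliers. By induction,
$$x_1^r=x_2^r=\Delta_1^r=\Delta_2^r=0$$
in every round, and the clients have equal values of $f$ at every local step.

**Lemma 6 (The first coordinate caps the learning rate).** *If a run halves the error by round $R$, then*
$$(1-\rho)\eta_r\le8M(1+\epsilon)/\delta\qquad\text{for all } r<R.$$

*Proof.* In case (b), all local iterates before round $R$ have $|x_1|\le\sqrt{2M}$. Since $\hat v_1$ is a convex combination of the squared gradients seen so far, $\sqrt{\hat v_1}\le\sqrt{2M}+1$.

The first local step of a round starts at $x_1=0$, with $|\hat m_1|=\delta$ and $\Delta_1^r=0$. Its length is at most $\sqrt{2M}$, so
$$\frac{(1-\rho)\eta_r\delta}{2(\sqrt{2M}+1+\epsilon)}\le\sqrt{2M}.$$
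This implies the claim.

In case (a), all first-coordinate gradients from round $R$ on have magnitude at most $1+1/\sqrt2$. The weight of earlier rounds in $\hat v_1$ tends to zero. The same inequality therefore holds with $M=1$ in a sufficiently late round. Since $\eta$ is constant, the claim follows. ∎

We also use the following bound. If all gradients seen so far on a coordinate have magnitude in $[\gamma/2,3\gamma/2]$, where $\gamma\le1$, then
$$
\frac{|\hat m|}{\sqrt{\hat v}+\epsilon}\le\frac{3\gamma}{\gamma+\epsilon}\le\frac3{1+\epsilon}. \tag{30}
$$

### B.2 Proof of Theorem 2

As long as $|x_3-\sqrt\kappa|\le\sqrt\kappa/2$, inequality (30) applies to coordinate 3 with $\gamma=\kappa^{-1/2}$. Hence
$$|\phi_3u_3|\le\frac{6(1-\rho)}{1+\epsilon}+\lambda|\Delta_3^r| .$$
The correction $\Delta^{r+1}$ is the round's average of $\phi\odot u$. Induction therefore gives, in round $r$,
$$|\phi_3u_3|\le\frac{6(1-\rho)}{1+\epsilon}\sum_{l=0}^r\lambda^l .$$
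By Lemma 6, each local step of a round $r<R$ moves $x_3$ by at most $48M\delta^{-1}\sum_{l=0}^r\lambda^l$.

Let $\Sigma$ be the double sum in the theorem, and suppose that $\Sigma<X$. Then the total movement before round $R$ is less than
$$48KM\delta^{-1}X<\sqrt\kappa/4 .$$
In particular, the condition on $x_3$ persists throughout these rounds. But then $\mathcal F_R\ge\frac12(3/4)^2>1/4$, a contradiction.

The stated consequences follow from four elementary bounds:

- $\Sigma\le2^{R+1}$, since $\lambda\le2$.
- $\Sigma\le R/(1-\lambda)$ if $\lambda<1$.
- $\Sigma\le R^2$ if $\lambda\le1$.
- $\Sigma\le e^{\theta(R+1)}/\theta^2$ if $\lambda=1+\theta>1$. ∎

### B.3 Proof of Theorem 3

There is only $\lfloor3/2\rfloor=1$ top position. Put $\gamma_2=\delta\kappa^{-1/4}$ and $\gamma_3=\kappa^{-1/2}$. The hypothesis gives $\gamma_2\ge100\gamma_3$. We consider rounds $r<R$.

*Coordinate 2.* Each round starts with a gradient of magnitude $\gamma_2$ and with $\Delta_2^r=0$. While (30) applies, Lemma 6 bounds each local step by $48M/\delta$. During a round, the gradient thus changes by at most
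$$48KM\delta^{-1}\kappa^{-1/2}\le\gamma_2/2 .$$
By induction, it keeps its sign on each client, and its magnitude stays in $[\gamma_2/2,3\gamma_2/2]$. Every score on this coordinate therefore satisfies
$$
s_2\ge\frac{1-\rho}{6}\,\frac{\gamma_2^2}{\gamma_2+\epsilon}\ge\frac{100(1-\rho)}{6}\,\frac{\gamma_3^2}{\gamma_3+\epsilon}.
$$

*Coordinate 3.* Suppose that it has never been selected and that $|x_3-\sqrt\kappa|\le\sqrt\kappa/2$ has held so far. Let $n_3=3\gamma_3/(\gamma_3+\epsilon)$. All earlier multipliers equal $1/2$, so (30) and induction give
$$|\Delta_3^r|\le(1-\rho)n_3,\qquad |u_3|\le2(1-\rho)n_3 .$$
Consequently,
$$|s_3|\le9(1-\rho)\frac{\gamma_3^2}{\gamma_3+\epsilon}<s_2 ,$$
and coordinate 3 is again not selected.

Its feedback gain is thus $\rho/2\le1/2$ for as long as $|x_3-\sqrt\kappa|\le\sqrt\kappa/2$. The argument of Section B.2 applies with $\lambda=1/2$ and gives $R\ge X/2$. ∎

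## Appendix C: Limitations and Future Work

**Remaining Gaps.** The best round count on (4) lies between $\log\kappa$ and $\log^2\kappa$. We do not claim that the powers of $\kappa_*$, the floor in (3) or the polynomial lower-bound exponents are optimal.

**Scope of the Upper Bound.** Theorem 1 needs strong convexity, a gain only slightly above one, and a learning rate that is small relative to $\epsilon$. Without drift correction, it is informative only when heterogeneity and gradient error are small. It does not explain the Transformer results of [1], which use $\rho=\tau$. It is also consistent with the sharp loss of accuracy reported there for substantially larger $\rho$.

**Scope of the Lower Bounds.** For varying learning rates, the bounds weaken with the peak error $M$. They do not exclude a fast schedule that first raises the loss by a polynomial factor. Theorem 3 uses a small amount of heterogeneity. Whether the unpadded top-half rule has polylogarithmic complexity for identical clients on coupled objectives remains open.
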